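# Can Wages Alone Reveal the Fishermen? The Sample Complexity of Self-Selection with Hidden Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with max self-selection, each worker takes the best paid of $k$ occupations, and the analyst records the worker's features and wage. Polynomially many samples then suffice, whether or not the occupation is recorded. We ask how many samples are needed when the features are hidden, so that the estimable parameter is the covariance matrix of the $k$ potential wages.

For incoherent regressors in general position, we determine the answer up to logarithmic factors in the exponent. Small error $\varepsilon$ requires, and is achievable with, $e^{\widetilde\Theta(k^2)}/\varepsilon^2$ samples of the wage alone, and $e^{\widetilde\Theta(k)}/\varepsilon^2$ samples of the wage and the occupation. This quantifies how much information the $L$-shaped partition of Kalavasis, Mehrotra, and Zhou [KMZ25] preserves about an unknown covariance. The main step writes the tail of the wage distribution, one range of decay rates at a time, as the Laplace transform of a function with only $\widetilde O(k^2)$ sign changes.

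## 1 Introduction

In Roy's village [Roy51], everyone hunts or fishes, whichever pays more. Roy explained how the variances and correlations of these two skills shape the distribution of earnings. The inverse problem is harder, because nobody's rejected earnings are ever observed.

Recent algorithmic work solves this problem for $k$ occupations with the help of a feature vector $x$ for each worker [CDIZ23, GM24, KMZ25, Zho26]. The features do much of the work, since conditioning on $x$ can nearly determine which occupation wins. Yet skills are often known to the worker and absent from the data. This leads to the following model.

**Definition 1 (Max Self-Selection with Hidden Features).** Let $W=[w_1,\dots,w_k]\in\mathbb R^{d\times k}$ have columns of norm at most a constant $C$. Draw independent $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_k)$, and set $Z=W^\top x+\xi$.

1. An *unknown-index* sample is $y_{\max}=\max_iZ_i$.
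2. A *known-index* sample is $(y_{\max},i_{\max})$, where $i_{\max}=\arg\max_iZ_i$.

The two laws depend only on $\Sigma=I+W^\top W$, and we denote them by $\mathcal M(\Sigma)$ and $\mathcal M^+(\Sigma)$. Learning $\Sigma$ amounts to learning the regressors up to a rotation. Without the index, we measure error by $d_{\rm perm}(\Sigma,\Sigma')=\min_P\|\Sigma-P\Sigma'P^\top\|_F$, where $P$ ranges over permutation matrices.

Kalavasis, Mehrotra, and Zhou [KMZ25] view the maximum as a coarsening of $Z$ by the $L$-shaped sets $\{z:\max_iz_i=y\}$. They call a partition $\alpha$-*information preserving* if the total variation distance between coarse laws is at least $\alpha$ times the distance between nearby parameters. Their definition lets both the mean and the covariance vary. For the $L$-shapes, they prove $\alpha\ge1/\mathrm{poly}(k)$ when the covariance is fixed and the mean $W^\top x$ moves with observed features. We study the other half of the definition:

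> *How much information do the $L$-shapes preserve about the covariance? How many wages are needed to learn it?*

### 1.1 Our Contributions

For $S\subseteq[k]$, define the *rate* $\kappa_S=\mathbf 1^\top\Sigma_S^{-1}\mathbf 1$, where $\Sigma_S$ is the principal submatrix. Let $\mathcal C_\eta$ consist of the matrices $\Sigma\succeq I$ with diagonal entries at most $1+C^2$ that satisfy:

- **(a) Incoherence.** $|\Sigma_{ij}|\le\frac14\min\{\Sigma_{ii},\Sigma_{jj}\}$ for all $i\ne j$.
- **(b) $\eta$-Spread.** The rates of any two distinct sets of size one or two differ by at least $\eta$.

Throughout, $k\ge2$, $\eta\in(0,1/2]$, and $\varepsilon,\delta\in(0,1)$. Hidden constants depend only on $C$.

**Theorem 1.1 (Wages Alone).** *There is an algorithm that, given*
$$n=e^{O(k^2\log^3(k/\eta))}\cdot\varepsilon^{-2}\log(2/\delta)$$
*samples from $\mathcal M(\Sigma^\star)$ with $\Sigma^\star\in\mathcal C_\eta$, runs in time $\mathrm{poly}(n)$ and outputs $\widehat\Sigma$ such that $d_{\rm perm}(\widehat\Sigma,\Sigma^\star)\le\varepsilon$ with probability $1-\delta$.*

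*Conversely, let $C=2$, $\eta=k^{-7}$, $\varepsilon\le k^{-7}$, and let $k$ be large. Every estimator that succeeds on $\mathcal C_\eta$ with probability $2/3$ needs $e^{\Omega(k^2/\log k)}\varepsilon^{-2}$ samples.*

**Theorem 1.2 (Wages and Occupations).** *For $\Sigma^\star\in\mathcal C_\eta$, a sample of size $(k/\eta)^{O(k)}\varepsilon^{-2}\log(2/\delta)$ from $\mathcal M^+(\Sigma^\star)$ suffices to achieve $\|\widehat\Sigma-\Sigma^\star\|_F\le\varepsilon$ with probability $1-\delta$. For the parameters in the converse above, $e^{\Omega(k/\log^2k)}\varepsilon^{-2}$ samples are necessary.*

Our hard instances have nearly orthonormal regressors in dimension $d=k$. They therefore satisfy the separability assumption of the earlier works, and at inverse-polynomial accuracy the four sample complexities compare as follows.

| | Index recorded | Index hidden |
|---|---|---|
| Features recorded | $\mathrm{poly}(k)$ [CDIZ23, GM24] | $\mathrm{poly}(k)$ [GM24] |
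| Features hidden | $e^{\widetilde\Theta(k)}$ (Theorem 1.2) | $e^{\widetilde\Theta(k^2)}$ (Theorem 1.1) |

The upper bounds come from an information-preservation inequality that needs no warm start.

**Theorem 1.3 (Global Information Preservation).** *For all $\Sigma,\Sigma^\star\in\mathcal C_\eta$,*
$$d_{\rm TV}(\mathcal M(\Sigma),\mathcal M(\Sigma^\star))\ge e^{-O(k^2\log^3(k/\eta))}\,d_{\rm perm}(\Sigma,\Sigma^\star),$$
$$d_{\rm TV}(\mathcal M^+(\Sigma),\mathcal M^+(\Sigma^\star))\ge(\eta/k)^{O(k)}\,\|\Sigma-\Sigma^\star\|_F.$$

The lower bounds come from an obstruction that is present around every $\Sigma^\star\succ I$ with bounded diagonal. It uses neither (a) nor (b).

**Theorem 1.4 (No Covariance Is Easy).** *Let $k$ be large, $\rho>0$, and $\Sigma^\star\succeq(1+\rho)I$ with diagonal entries at most $1+C^2$. There is a symmetric $H$ with zero diagonal and $\|H\|_F=\rho$ such that*
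$$d_{\rm TV}(\mathcal M(\Sigma^\star+H),\mathcal M(\Sigma^\star-H))\le\rho\,e^{-\Omega(k^2/\log k)}.$$
*For another such $H$, the corresponding distance for $\mathcal M^+$ is at most $\rho\,e^{-\Omega(k/\log^2k)}$.*

**Remark 1.5 (The Assumptions).** Condition (a) holds whenever all $|\langle w_i,w_j\rangle|\le1/4$ for $i\neq j$, whatever the norms. It also holds for every $W$ with all $\|w_i\|^2\le1/3$. Condition (b) holds with $\eta=1/\mathrm{poly}(k)$ after an inverse-polynomial random perturbation (Lemma B.3).

Some condition like (b) is needed. Starting from $2I$, add $\tau$ to the covariance of $\{1,2\}$ and subtract $\tau$ from that of $\{1,3\}$. The law of $y_{\max}$ is even in $\tau$, so it moves by only $O(\tau^2)$.

**Organization.** Section 2 explains the ideas, Section 3 reviews earlier work, and Section 4 discusses the limits of the results. The appendix contains the proofs.

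## 2 Technical Overview

### 2.1 Establishing Information Preservation

Put $s=t^2/2$. Inclusion–exclusion writes $\Pr[y_{\max}>t]$ as a signed sum of the probabilities $\Pr[\min_{i\in S}Z_i>t]$. For small sets $S$, these decay roughly like $e^{-\kappa_Ss}$. The labeled rates of singletons and pairs determine $\Sigma$, so the task resembles recovering a sum of exponentials.

**Challenge I: Exponentially Many Interleaved Terms.** The sum has $2^k-1$ terms, and a large set of high-variance occupations can decay more slowly than a low-variance pair. We sweep through the rates in windows of constant width. Suppose two matrices agree on all singletons and pairs with rate below $a$. By incoherence, every larger set on which they disagree decays at rate $a+\Omega(1)$. So only singletons and pairs matter in the next window.

**Challenge II: Pair Terms Are Not Exponentials.** If they were, Prony's method would return their rates, but it would not say which pair owns which rate. The labels are carried by the deviation from a pure exponential. Up to a fixed weight, the singleton and pair terms together are the Laplace transform of
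$$\sum_i\big(2-\deg_i(x)\big)\sqrt{\frac{\kappa_i}{x-\kappa_i}}\;\mathbb 1\{x>\kappa_i\},\qquad \deg_i(x)=\#\{j:\kappa_{ij}<x\}.$$
We can detect a function with $m$ sign changes from its Laplace transform at precision $e^{-\widetilde O(m)}$. The difference of two functions of this form has $O(k^2)$ analytic pieces, each with $O(k)$ zeros. This direct count gives only $e^{\widetilde O(k^3)}$ samples.

**Our Approach to Counting Sign Changes.** Few pieces can have many zeros. A bounded analytic function with $z$ zeros in a short interval has size about $2^{-z}$ there. On the other hand, two pieces that are $w$ breakpoints apart differ by an *integer* combination of at most $2w$ square roots. That combination is either zero or of size at least $\eta^{O(w)}$.

Hence distinct pieces with $z$ zeros each are $\widetilde\Omega(z)$ breakpoints apart. A harmonic sum over $z$ gives $\widetilde O(k^2)$ sign changes. With a known index, each summand is observed separately and has only $O(k)$ sign changes.

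### 2.2 Establishing the Lower Bounds

There are $\binom k2$ off-diagonal parameters. By the Borsuk–Ulam theorem, some $H$ makes the wage densities of $\Sigma^\star\pm H$ agree at $\binom k2-1$ prescribed points. After a change of variables, these densities are analytic and bounded on a strip, and their mass lies in an interval of length $O(\log k)$. So many zeros force the difference to be tiny. With a known index, the zeros must be shared among $k$ densities, which leaves about $k/2$ for each.

## 3 Related Works

**Learning with Self-Selection Biases.** Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis [CDIZ23] introduced the finite-sample problem with observed features. For an unknown index, Gaitonde and Mossel [GM24] obtained polynomial sample complexity, [KMZ25] proved local convergence of SGD, and Zhou [Zho26] gave a polynomial-time algorithm. All of these algorithms use the features. Without features, [CDIZ22] learns *independent* bid distributions from auction prices and winners.

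**Identification from a Gaussian Maximum.** Identifiability is classical for two occupations [Nád71, BG78, HH90] and for independent coordinates [AG77]. It is also known for a common correlation [DM01], and for three coordinates under further conditions [Dav07, RMS15]; see the survey [Muk10]. Reading off parameters in order of their tail decay is an idea from this literature. These results are qualitative, and we know of no earlier sample-complexity bound for an unstructured covariance as $k$ grows.

**Inference with Coarse Data.** Information preservation originates in [FKKT21]. For convex partitions and identity covariance, [KMZZZ26] characterizes identifiability of the mean and gives an efficient algorithm. Our partition is non-convex, and the covariance is the unknown.

**Analytic Tools.** Our polar formulas go back to Owen [Owe56] and Craig [Cra91]. Kalai, Moitra, and Valiant [KMV10] tested against a polynomial with matching signs to learn Gaussian mixtures, for which [MV10] gives exponential lower bounds. The Borsuk–Ulam theorem and Blaschke products are standard in the theory of widths [Pin85]. Our main new ingredient is the amortized sign-change count in Lemma C.4.

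## 4 Conclusion and Discussion

With observed features, hiding the occupation costs at most a polynomial factor in samples. With hidden features, it squares the exponent, up to logarithms.

Our upper bounds concern centered wages and use both (a) and (b). Removing (b) meets a well-known obstacle, even for bare identifiability. The *deck* of a graph is the multiset of its unlabeled vertex-deleted subgraphs.

**Proposition 4.1.** *Let $A,A'$ be the adjacency matrices of two graphs on $k\ge3$ vertices with the same deck. Then $\mathcal M(2I+\lambda A)=\mathcal M(2I+\lambda A')$ for all small $\lambda>0$. Hence identifiability of all incoherent covariances up to permutation would imply the Kelly–Ulam conjecture that the deck determines the graph.*

Condition (a) may be an artifact of our method. Without it, the leading term of a pair can be canceled by a larger set.

**Open Problem.** *Do $e^{\widetilde O(k^2)}$ wages suffice for a random perturbation of every bounded covariance?*

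## A Organization of the Appendix

Appendix B collects Gaussian estimates. Appendices C and D prove Theorems 1.3 and 1.4, and Appendix E deduces Theorems 1.1 and 1.2. Appendix F proves two deferred lemmas and Proposition 4.1.

## B Preliminaries and Notation

Set $B=1+C^2$ and $\gamma=1/(500B)$. Call $\Sigma$ *regular* if
$$\Sigma\succeq I/2,\qquad 1\le\Sigma_{ii}\le B,\qquad |\Sigma_{ij}|\le0.3\min\{\Sigma_{ii},\Sigma_{jj}\}\ \ (i\ne j).$$
Regular matrices form a convex set containing $\mathcal C_\eta$. A star marks a quantity computed from $\Sigma^\star$, and $\|\cdot\|_{\max}$ is the largest absolute entry.

**Lemma B.1 (Rates).** *For regular $\Sigma$:*

1. *$1/B\le\kappa_i\le1$ and $\kappa_{ij}<3$.*
2. *$\kappa_{S\cup\{l\}}\ge\kappa_S+10\gamma$ if $|S|\in\{1,2\}$ and $l\notin S$.*
3. *$\Pr[\min_{i\in S}Z_i>\sqrt{2s}]\le e^{-\kappa_Ss}$ if $1\le|S|\le3$.*
4. *The rates $\kappa_i,\kappa_{ij}$ are $O(1)$-Lipschitz in $\|\cdot\|_{\max}$. Both $-\partial\kappa_i/\partial\Sigma_{ii}$ and $-\partial\kappa_{ij}/\partial\Sigma_{ij}$ are positive and $\Theta(1)$.*

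*Proof.* Let $u^S=\Sigma_S^{-1}\mathbf 1$. For $S=\{i,j\}$ we have $|u_i^S|\Sigma_{ii}\le1+0.3|u_j^S|\Sigma_{jj}$, and symmetrically. So $|u^S_i|\Sigma_{ii}\le10/7$ whenever $|S|\le2$. This gives part 1, and also
$$\theta:=\mathbb E[Z_l\mid Z_S=\mathbf 1]=\sum_{i\in S}u_i^S\Sigma_{il}\le 6/7.$$
With $v=\mathrm{Var}(Z_l\mid Z_S)\le B$, block inversion gives
$$u_l^{S\cup\{l\}}=\frac{1-\theta}{v},\qquad \kappa_{S\cup\{l\}}-\kappa_S=\frac{(1-\theta)^2}{v}.\tag{1}$$
Part 2 follows, and all entries of $u^S$ are at least $1/(7B)$ when $|S|\le3$. On the event in part 3, the variable $\langle u^S,Z_S\rangle\sim\mathcal N(0,\kappa_S)$ therefore exceeds $\kappa_S\sqrt{2s}$, which proves that part. Part 4 follows from $\mathrm d\kappa_S=-(u^S)^\top(\mathrm d\Sigma_S)u^S$. ∎

**Lemma B.2 (Perturbation).** *Let $\Sigma,\Sigma^\star\succeq I/2$ have diagonal entries at most $B$, centered Gaussian densities $p,p^\star$, and $\|\Sigma-\Sigma^\star\|_{\max}\le\beta$. For every constant $q\ge1$ and event $A$,*
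$$\int\frac{|p-p^\star|^q}{(p+p^\star)^{q-1}}\le O(k^2\beta)^q,\qquad\int_A|p-p^\star|\le O(k^2\beta)\Big(\int_A(p+p^\star)\Big)^{1-1/q}.$$

*Proof.* We have $|p-p^\star|\le(p+p^\star)|\log(p/p^\star)|$. Since $\|\Sigma-\Sigma^\star\|_{\rm op}\le k\beta$, we also have $|\log(p/p^\star)(z)|\le O(k\beta)(k+\|z\|^2)$. The $L^q$ norm of $\|Z\|^2$ is $O(k)$ under both laws. This proves the first bound, and Hölder's inequality gives the second. ∎

**Lemma B.3 (Spread Is Typical).** *Suppose the entries $(\Sigma_{ij})_{i\le j}$ are independent and uniform on intervals of length $\sigma$, and $\Sigma$ is always regular. Then $\Sigma$ is $\eta$-spread with probability $1-O(k^4\eta/\sigma)$.*

*Proof.* Take $S\ne T$ with $1\le|T|\le|S|\le2$, and condition on all entries except the one indexed by $S$. This fixes $\kappa_T$. By Lemma B.1(4), $|\kappa_S-\kappa_T|<\eta$ has probability $O(\eta/\sigma)$. Apply a union bound. ∎

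## C Information Preservation

Let $G_i(s)=\Pr[i_{\max}=i,\ y_{\max}>\sqrt{2s}]$ and $G=\sum_iG_i$. The *observed tails* are $G$ in the unknown-index model, and $G_1,\dots,G_k$ in the known-index model. Let $D$ be the largest absolute difference between corresponding observed tails of $\Sigma$ and $\Sigma^\star$ over $s\in\{1,\dots,s_{\max}\}$.

Since $D$ is at most the total variation distance, the following implies Theorem 1.3.

**Theorem C.1.** *In the unknown-index model, there is an integer $s_{\max}=O(k^2\log^3(k/\eta))$ such that $D\ge e^{-s_{\max}}d_{\rm perm}(\Sigma,\Sigma^\star)$ for all $\Sigma,\Sigma^\star\in\mathcal C_\eta$. In the known-index model, the same holds with $s_{\max}=O(k\log(k/\eta))$ and the Frobenius distance.*

### C.1 Tails as Laplace Transforms

For $i\in S$, put $Q_{i,S}(s)=\Pr[\sqrt{2s}<Z_i=\min_{j\in S}Z_j]$. Expanding $\prod_{j\ne i}(1-\mathbb 1\{Z_j>Z_i\})$ gives
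$$G_i=\sum_{S\ni i}(-1)^{|S|-1}Q_{i,S}.\tag{2}$$
From now on, $x$ denotes a real variable. Define
$$\omega_b(x)=\sqrt{\frac b{x-b}}\,\mathbb 1\{x>b\},\qquad\mathcal T[h](s)=\int_0^\infty h(x)e^{-sx}\frac{\mathrm dx}{4\pi x}.$$
We call $b$ the *pole* of $\omega_b$.

**Lemma C.2.** *For regular $\Sigma$, we have $Q_{i,\{i\}}=\mathcal T[2\omega_{\kappa_i}]$ and $Q_{i,\{i,j\}}=\mathcal T[\omega_{\kappa_i}\mathbb 1\{x>\kappa_{ij}\}]$.*

*Proof.* Write $Z_i=\langle v_i,g\rangle$ and $Z_j=\langle v_j,g\rangle$ with $g\sim\mathcal N(0,I_2)$. When $Z_i>0$, the ray through $g$ meets the line $\langle v_i,y\rangle=1$ at a point $y$. Put $x=\|y\|^2$. Given the ray, the event $Z_i>\sqrt{2s}$ has probability $e^{-sx}$.

The point of the line closest to the origin is $v_i/\Sigma_{ii}$, where $x=\kappa_i$. On either side of it, the ray makes angle $\arccos\sqrt{\kappa_i/x}$ with $v_i$. The derivative of this angle is $\omega_{\kappa_i}(x)/(2x)$. Integrating over both sides, with angular density $1/(2\pi)$, gives the first formula.

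The condition $Z_j>Z_i$ means $\langle v_j,y\rangle>1$. It selects a half-line whose endpoint has $x=\kappa_{ij}$. This half-line avoids the closest point, because $\Sigma_{ij}/\Sigma_{ii}<1$. The second formula follows. ∎

### C.2 Information in One Window

In this subsection, $\Sigma$ and $\Sigma^\star$ are regular and $\eta$-spread, with $\eta\le\gamma/10$ and $\|\Sigma-\Sigma^\star\|_{\max}\le\beta$. In the unknown-index model, both are labeled so that $\kappa_1<\dots<\kappa_k$.

For $|S|\in\{1,2\}$, put $\underline\kappa_S=\min\{\kappa_S,\kappa_S^\star\}$ and $e_S=|\kappa_S-\kappa_S^\star|$. Fix $a\in[0,3)$ and suppose that the matrices *agree below $a$*, meaning that $\Sigma_S=\Sigma_S^\star$ whenever $\underline\kappa_S<a$.

Call a singleton or pair *active* if $\underline\kappa_S<a+5\gamma$. By Lemma B.1(2),
$$i\text{ belongs to an active pair}\quad\Longrightarrow\quad\kappa_i=\kappa_i^\star<a-5\gamma.\tag{3}$$
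Define $\Delta=\sum_i\Delta_i$, where
$$\Delta_i=2(\omega_{\kappa_i}-\omega_{\kappa_i^\star})\mathbb 1\{\{i\}\text{ active}\}-\sum_{j:\{i,j\}\text{ active pair}}\big(\mathbb 1\{x>\kappa_{ij}\}-\mathbb 1\{x>\kappa^\star_{ij}\}\big)\omega_{\kappa_i}.$$
We call the summands *singleton terms* and *pair terms*. They all vanish for $x\le a$. A pair term is supported on the interval $I_{ij}$ between $\kappa_{ij}$ and $\kappa_{ij}^\star$, and is $O(1)$ by (3).

The *observed profiles* are $\Delta$ in the unknown-index model, and $\Delta_1,\dots,\Delta_k$ in the known-index model.

**Lemma C.3.** *For every observed profile $h$ and every $s\in\{1,\dots,s_{\max}\}$,*
$$|\mathcal T[h](s)|\le D+O(k^32^k\beta)\,e^{-(a+4\gamma)s}.$$

*Proof.* Subtract the expansions (2) for the two matrices. By Lemma C.2 and (3), the active sets contribute exactly $\mathcal T[\Delta_i]$. Sets with $\Sigma_S=\Sigma_S^\star$ contribute zero.

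Every remaining set satisfies $Q_{i,S},Q_{i,S}^\star\le e^{-(a+5\gamma)s}$. For $|S|\le2$, this is Lemma B.1(3). For $|S|\ge3$, some pair $T\subset S$ has $\Sigma_T\ne\Sigma_T^\star$, so $\underline\kappa_T\ge a$. Add a third element of $S$ to $T$ and apply Lemma B.1(2,3).

Lemma B.2 with $q=4/\gamma$ now bounds each remaining difference by $O(k^2\beta)e^{-(a+4\gamma)s}$. There are at most $k2^k$ of them. ∎

A function has *at most $m$ sign changes* if $m$ or fewer points cut $(0,\infty)$ into open intervals on each of which it is nonnegative or nonpositive. The next two lemmas are proved in Appendix F.

**Lemma C.4 (Few Sign Changes).** *Every observed profile has at most $m$ sign changes. One may take $m=2k$ in the known-index model and $m=O(k^2\log^2(k/\eta))$ in the unknown-index model.*

Define the mismatches
$$\mu_1=\max\{e_i:\underline\kappa_i<a+2\gamma\},\qquad\mu_2=\max\{e_{ij}:\underline\kappa_{ij}<a+\gamma\},$$
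where an empty maximum is zero. Put $\mu=\mu_1$ if $\mu_1>0$, and $\mu=\mu_2$ otherwise.

**Lemma C.5 (A Witness Interval).** *There is $\ell=(\eta/k)^{O(1)}\le1$ with the following property. If $\mu>0$, there are an observed profile $h$ and an interval $I\subseteq[a,a+3\gamma]$ such that $\int_I|h|\ge\ell\mu$, and $h$ is nonnegative or nonpositive on the open $\ell$-neighborhood of $I$.*

**Lemma C.6.** *There is an integer $\Lambda=O(m\log(k/\eta))$ such that, for every integer $L\ge1$ with $L+m+2\le s_{\max}$,*
$$\mu\le e^\Lambda\big(e^{4L}D+e^{-\gamma L}\beta\big).$$

*Proof.* Assume $\mu>0$ and take $h,I$ from Lemma C.5. Start with the cutting points from Lemma C.4. Remove those inside the $\ell$-neighborhood of $I$, and add the positive endpoints of that neighborhood. For a suitable subset $\{x_j\}$ of these points, the polynomial $P(y)=\pm\prod_j(y-e^{-x_j})$ satisfies $P(e^{-x})h(x)\ge0$ almost everywhere.

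The degree of $P$ is at most $m+2$, and its coefficients have absolute sum at most $2^{m+2}$. On $I\subset[0,4]$ we have $|P(e^{-x})|\ge(\ell e^{-5})^{m+2}$. Therefore
$$\frac{(\ell e^{-5})^{m+2}}{16\pi}\,e^{-(a+3\gamma)L}\,\ell\mu\le\int P(e^{-x})h(x)e^{-Lx}\frac{\mathrm dx}{4\pi x}\le2^{m+2}\max_{0\le j\le m+2}|\mathcal T[h](L+j)|.$$
Apply Lemma C.3, taking $m\ge k$ to absorb the factor $k^32^k$. ∎

### C.3 Proof of Theorem C.1

After decreasing $\eta$ by a constant factor, we may assume that both matrices are $2\eta$-spread and that $\eta\le\gamma/10$. In the unknown-index model, relabel each matrix so that its singleton rates increase. This does not change $D$.

Let $\beta=\|\Sigma-\Sigma^\star\|_{\max}\le B$, and assume $\beta>0$. Take the constant in $\Lambda$ large, and set
$$R=2\lceil3/\gamma\rceil,\qquad L_r=\lceil10/\gamma\rceil^{R+1-r}\Lambda\quad(1\le r\le R+1),\qquad s_{\max}=6L_1=O(\Lambda).$$
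Suppose for contradiction that $D\le e^{-5L_1}\beta$.

We turn $\Sigma$ into $\Sigma^\star$ in $R$ rounds, two for each $a=0,\gamma,2\gamma,\dots$ below $3$:

1. Set $\Sigma_{ii}:=\Sigma^\star_{ii}$ for all $i$ with $\underline\kappa_i<a+2\gamma$.
2. Set $\Sigma_{ij}=\Sigma_{ji}:=\Sigma^\star_{ij}$ for all pairs with $\underline\kappa_{ij}<a+\gamma$.

We maintain that, before round $r$, the hypotheses of Appendix C.2 hold and $D\le e^{-5L_r}\beta$. This is true initially, because agreement below $0$ is vacuous.

In round $r$, Lemma C.6 with $L=L_r$ gives
$$\mu\le2e^{\Lambda-\gamma L_r}\beta\le2e^{-9L_{r+1}}\beta.$$
A round of the first type moves entries by $O(\mu_1)$ and leaves $\mu_1=0$. The round after it has $\mu=\mu_2$, and moves entries by $O(\mu_2)$, by (3) and Lemma B.1(4). So every move has size $O(\mu)\le e^{-\Lambda}\beta$, and each entry moves at most once in the whole process.

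These small moves keep $\Sigma$ regular and $\eta$-spread, and preserve the order of its rates. By Lemma B.2, the round increases $D$ by $O(k^2\mu)$, so afterward $D\le e^{-5L_{r+1}}\beta$.

A first-type round changes only coordinates whose old and new rates are at least $a$, so it preserves agreement below $a$. The second-type round then establishes agreement below $a+\gamma$. This completes the induction.

All singleton and pair rates are below $3$, so the final matrix is $\Sigma^\star$. Hence $\beta\le e^{-\Lambda}\beta$, a contradiction. For the original, relabeled matrices we conclude that
$$D>e^{-5L_1}\beta\ge e^{-s_{\max}}\|\Sigma-\Sigma^\star\|_F.\qquad∎$$

## D Proof of Theorem 1.4

Let $p$ be the density of $\mathcal N(0,\Sigma)$ with $\Sigma\succeq I$, and let $\mathcal O_i=\{v\in\mathbb R_{\ge0}^k:v_i=0\}$. The density of $(y_{\max},i_{\max})$ at $(t,i)$ is
$$f_i(t)=\int_{\mathcal O_i}p(t\mathbf 1-v)\,\mathrm dv.\tag{4}$$
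This function is entire. On the real line it is at most the density of $Z_i$, and hence at most $1$. For real $x$ and $w>0$, rescaling $v$ gives
$$f_i(wx)=w^{k-1}\int_{\mathcal O_i}p\big(w(x\mathbf 1-v)\big)\,\mathrm dv.\tag{5}$$
By analytic continuation, (5) holds whenever $|\arg w|<\pi/4$.

**Step 1 (A Bound on a Strip).** Fix $\vartheta\in(0,1/10]$ and a symmetric $H$ with $\|H\|_F=\rho$. Let $f_i^\pm$ correspond to $\Sigma^\star\pm H$, and put $t(u)=\sinh(u)/\sqrt k$. We claim that
$$|f_i^+(t(u))-f_i^-(t(u))|\le O(k\rho)\,e^{O(k\vartheta^2)}\qquad\text{for }|\operatorname{Im}u|\le\vartheta.\tag{6}$$
Consider $\Sigma=\Sigma^\star+\tau H\succeq I$ for $|\tau|\le1$, and write $|\zeta|_\Sigma^2=\bar\zeta^\top\Sigma^{-1}\zeta$ for $\zeta\in\mathbb C^k$. Differentiating the density gives
$$|\partial_\tau p(\zeta)|\le\rho\,(|\zeta|_\Sigma^2+k)\,|p(\zeta)|.$$
In both of the following cases, $x$ is real and $z=x\mathbf 1-v$.

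- If $|\operatorname{Re}u|\le1$, then $t(u)=x+\mathrm iy$ with $y^2\le1/k$. Use (4) with $\zeta=z+\mathrm iy\mathbf 1$. Here $|\zeta|_\Sigma^2\le|z|_\Sigma^2+1$ and $|p(\zeta)|\le\sqrt e\,p(z)$.
- If $|\operatorname{Re}u|>1$, then $t(u)=e^{\mathrm i\psi}x$ with $|\psi|\le2\vartheta$, since $\coth1<2$. Use (5) with $\zeta=e^{\mathrm i\psi}z$. Here $|\zeta|_\Sigma=|z|_\Sigma$ and $|p(\zeta)|=p(0)e^{-\cos(2\psi)|z|_\Sigma^2/2}$.

Put $\lambda=\cos(4\vartheta)-1/(2k)$. Since $r\le4ke^{r/(4k)}$ for $r\ge0$, both cases give $|\partial_\tau p(\zeta)|\le O(k\rho)\,p(\sqrt\lambda z)$. By (5),
$$\int_{\mathcal O_i}p(\sqrt\lambda z)\,\mathrm dv\le\lambda^{-(k-1)/2}=O(1)\cdot e^{O(k\vartheta^2)}.$$
Integrating over $\tau$ proves (6).

**Step 2 (Forcing Zeros).** In the unknown-index model, consider the single function $g=\sum_i(f_i^+-f_i^-)$ and put $r=1$. In the known-index model, consider the $r=k$ functions $g=f_i^+-f_i^-$.

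Let $\sinh U=k^{3/2}$, so that $U=O(\log k)$. Take $N=\lfloor(\binom k2-1)/r\rfloor$ equally spaced points $u_j$ spanning $[-U,U]$. The $rN$ values $g(t(u_j))$ are continuous odd functions of $H$. Symmetric matrices with zero diagonal form a space of dimension $\binom k2>rN$. By the Borsuk–Ulam theorem, all the values vanish for some such $H$ with $\|H\|_F=\rho$.

**Step 3 (From Zeros to Total Variation).** The function $\tanh(\pi(u-u_j)/(4\vartheta))$ vanishes in the strip only at $u_j$, where its zero is simple. Its modulus is one on the boundary and tends to one at infinity. Divide $g(t(u))$ by the product of these functions, and apply (6) and the maximum principle for bounded functions on a strip.

Each real $u\in[-U,U]$ is within $\vartheta$ of at least $\lfloor\vartheta(N-1)/(2U)\rfloor$ nodes. Their factors have modulus at most $\tanh(\pi/4)<2/3$, and the other factors have modulus at most one. Thus
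$$\sup_{|t|\le k}|g(t)|\le O(k^2\rho)\exp\big(O(k\vartheta^2)-\Omega(N\vartheta/\log k)\big).$$
For $r=1$, take $\vartheta=1/10$, which makes the exponent $-\Omega(k^2/\log k)$. For $r=k$, take $\vartheta=c/\log k$ with a small constant $c$, which makes it $-\Omega(k/\log^2k)$.

Finally, $\Pr[\|Z\|_\infty>k]\le2ke^{-k^2/(2B)}$ under both covariances. By Lemma B.2 with $q=2$, the region $|t|>k$ contributes at most $\rho e^{-\Omega(k^2)}$ to the total variation distance. ∎

## E Proofs of Main Theorems 1.1 and 1.2

**Upper Bounds.** Put $\lambda=e^{-s_{\max}}\varepsilon/10$. By Hoeffding's inequality, $O(\lambda^{-2}\log(2ks_{\max}/\delta))$ samples estimate all observed tails at $s=1,\dots,s_{\max}$ to within $\lambda$, with probability $1-\delta$.

Take any $\Sigma\in\mathcal C_\eta$ whose observed tails are within $3\lambda$ of the estimates. Then $D\le4\lambda$, so its error is at most $0.4\varepsilon$ by Theorem C.1. This proves both sample bounds.

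**Running Time in Theorem 1.1.** Write $\Sigma=I+V^\top V$ with $V\in\mathbb R^{k\times k}$. After clearing denominators, membership in $\mathcal C_\eta$ is a system of $O(k^4)$ constant-degree inequalities in $V$.

On this set, each $G(s)$ is within $\lambda$ of a polynomial in $V$ of degree $q=\mathrm{poly}(k,\log(1/\lambda))$. To construct it, truncate the integral for $1-G(s)$ to a box of side $\mathrm{poly}(k,\log(1/\lambda))$. Expand $\Sigma^{-1}$ and $\operatorname{tr}\log\Sigma$ in powers of $I-\Sigma/(kB)$, a matrix of norm at most $1-1/(kB)$. Then truncate the exponential series and integrate term by term. This takes time $q^{O(k^2)}$.

Require these polynomials to be within $2\lambda$ of the estimates. The truth is feasible, and every solution meets the $3\lambda$ condition above.

By [Ren92], given $M$ polynomial inequalities of degree $q$ in $N$ bounded variables with $b$-bit coefficients, one can find a point within $2^{-b}$ of a solution in time $(Mq)^{O(N)}\mathrm{poly}(b)$. Approximating a feasible $\Sigma$ to within $\varepsilon/2$ therefore takes time $(k\log(1/\lambda))^{O(k^2)}$. Since $y^j\le j^je^y$ for $y\ge0$, this is at most $k^{O(k^2)}/\lambda=\mathrm{poly}(n)$.

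**Lower Bounds.** By Lemma B.3, for large $k$ there is a $k^{-6}$-spread matrix $\Sigma^\star$ with $\|\Sigma^\star-2I\|_{\max}\le1/(10k)$. Apply Theorem 1.4 with $\rho=2\varepsilon$. By Lemma B.1(4), both $\Sigma^\star\pm H$ lie in $\mathcal C_{k^{-7}}$.

Their Frobenius distance is $4\varepsilon$. Every nontrivial permutation changes some diagonal entry by at least $k^{-6}$, so their $d_{\rm perm}$ distance is also $4\varepsilon$. A successful estimator must therefore distinguish the two observed densities $f^\pm$. This requires $\Omega(1/h^2)$ samples, where $h^2=\int(\sqrt{f^+}-\sqrt{f^-})^2$. By Cauchy–Schwarz,
$$h^2\le\int\frac{(f^+-f^-)^2}{f^++f^-}\le\Big(\int|f^+-f^-|\Big)^{1/2}\Big(\int\frac{|f^+-f^-|^3}{(f^++f^-)^2}\Big)^{1/2}.$$
The last integrand is jointly convex and homogeneous of degree one in $(f^+,f^-)$. So data processing and Lemma B.2 bound its integral by $O(k^2\rho)^3$. Theorem 1.4 now gives $h^2\le\varepsilon^2e^{-\Omega(k^2/\log k)}$ without the index, and $h^2\le\varepsilon^2e^{-\Omega(k/\log^2k)}$ with it. ∎

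## F Deferred Proofs

We work in the setting of Appendix C.2 and begin with two facts.

**Fact F.1.** *A nonzero combination of $n$ functions $\omega_b$ has fewer than $n$ zeros to the right of all its poles.*

*Proof.* Use $(x-b)^{-1/2}=\int_0^\infty e^{-xu}e^{bu}(\pi u)^{-1/2}\,\mathrm du$ and Laguerre's rules [PS76, Part V]. These state that a nonzero exponential sum with $n$ terms has fewer than $n$ real zeros, and that a nonzero Laplace transform has at most as many real zeros in its domain of convergence as its integrand has sign changes. ∎

**Fact F.2.** *There is $K=O(1)$ with the following property. Let $g$ be a nonzero integer combination of at most $n$ functions $\omega_b$ with $\eta$-separated poles in $[1/B,a-5\gamma]$. For every $x_0\in[a,4]$, some $j<n$ satisfies $|g^{(j)}(x_0)|/j!\ge(\eta/K)^n$.*

*Proof.* Write $g=\sum_bc_b\omega_b$ and $y_b=1/(x_0-b)$. Then
$$\frac{g^{(j)}(x_0)}{j!}=\binom{-1/2}{j}\sum_bc_b\,\omega_b(x_0)\,y_b^j,\qquad\Big|\binom{-1/2}{j}\Big|\ge2^{-j}.$$
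The nodes $y_b$ are $O(1)$ and $\eta/16$-separated. So each Lagrange interpolation polynomial for these nodes has absolute coefficient sum at most $(O(1)/\eta)^{n-1}$. Use one to isolate a term with $|c_b|\ge1$, and note that $\omega_b(x_0)\ge1/(2\sqrt B)$. ∎

### F.1 Proof of Lemma C.4 (Few Sign Changes)

**Known Index.** If $i$ belongs to an active pair, then by (3), $\Delta_i$ is $\omega_{\kappa_i}$ times a step function with fewer than $2k$ jumps. Otherwise $\Delta_i$ is a singleton term. Since $\omega_b(x)$ increases with $b$ for $b<x$, this term can change sign only at its two poles.

**Unknown Index.** Call the singleton and pair rates of both matrices *breakpoints*, counted with multiplicity. There are $O(k^2)$ of them, including $2k$ poles, and they cut $(a,\infty)$ into *pieces*. By Fact F.1, on each piece $\Delta$ either vanishes identically or has fewer than $2k$ zeros. It suffices to bound the total number of these isolated zeros.

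*Step 1 (Localization).* For each pole $b$, the interval $[b,b+\eta]$ meets $O(1)$ pieces, because both matrices are spread. These intervals and the last piece account for $O(k^2)$ zeros. Also, $\Delta$ vanishes to the left of the first pole.

Split the rest of $(a,3)$ at the points $b+\eta\cdot1.1^j$, where $b$ is the nearest pole on the left. This gives $O(k\log(1/\eta))$ disjoint intervals $J$ that contain no pole.

Fix such a $J$, with left endpoint $x_0$ and $N_J$ breakpoints. Put $r=(x_0-b)/10\ge\eta/10$. Then $J\subseteq[x_0,x_0+r]$, and all poles to its left are at most $x_0-10r$.

On each piece in $J$, the profile $\Delta$ equals a combination $f$ of the functions $\omega_{b'}$ with poles to the left of $J$. Call $f$ the *formula* of that piece. It extends analytically to the disc $|x-x_0|\le5r$, where $|f|\le M=O(k^2\eta^{-1/2})$.

*Step 2 (Many Zeros Make a Formula Small).* Suppose $f$ has $z$ zeros in $J$. Divide by the corresponding linear factors and apply the maximum principle. This gives
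$$|f(x)|\le M\Big(\frac{2r}{4r}\Big)^z=M2^{-z}\qquad\text{for }|x-x_0|\le r.$$

*Step 3 (Distinct Small Formulas Are Far Apart).* Let $f\ne\tilde f$ be the formulas of two pieces in $J$ that are separated by $w$ breakpoints. Suppose each formula has at least $z$ zeros in $J$.

Crossing a breakpoint inside $J$ changes the formula by zero or by $\pm(\omega_{\kappa_i^\star}+\omega_{\kappa_j^\star})$ for an active pair. By (3), Fact F.2 applies to $f-\tilde f$ with $n=2w$. Comparing it with Cauchy's estimate from Step 2 gives
$$(\eta/K)^{2w}\le2M2^{-z}(10/\eta)^{2w}.$$
Hence $w=\Omega(z/\log(k/\eta))$.

*Step 4 (Summation).* Choose one piece for each distinct nonzero formula with at least $z$ zeros in $J$. By Step 3, there are at most $1+O(N_J\log(k/\eta)/z)$ such formulas.

Every isolated zero of $\Delta$ in $J$ is a zero of some nonzero formula, and each such formula has fewer than $2k$ zeros in $J$. So the number of isolated zeros in $J$ is at most
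$$\sum_{z=1}^{2k}\Big(1+O\Big(\frac{N_J\log(k/\eta)}z\Big)\Big)=2k+O\big(N_J\log k\,\log(k/\eta)\big).$$
Summing over $J$, with $\sum_JN_J=O(k^2)$, proves the lemma. ∎

### F.2 Proof of Lemma C.5 (A Witness Interval)

Put $\tau=(\eta/k)^A$ for a large constant $A$. In Cases 1–3, we find an interval of length $(\eta/k)^{O(1)}$ on which an observed profile has one sign and magnitude at least $(\eta/k)^{O(1)}\mu$. Its middle third serves as $I$. All the intervals below lie in $[a,a+3\gamma]$, since $\eta\le\gamma/10$. We also use $\mu\le3$.

**Case 1: Some singleton has $\underline\kappa_i<a+2\gamma+2\eta$ and $e_i>\tau$.** Choose one with the smallest $p=\underline\kappa_i$. By (3), we have $\Delta_i=\pm2\omega_p$ on $(p,p+\tau)$, and this has magnitude $\Omega(\tau^{-1/2})$. That settles the known-index model.

In the unknown-index model, the singleton rates are sorted. For $j>i$, both poles are at least $p+\eta$. For $j<i$, one pole is at most $p-\eta$ and $e_j\le\tau$, so both poles are at most $p-\eta/2$. Thus all other terms total $O(k\eta^{-1/2}+k^2)$ on $(p,p+\tau)$, and $\Delta_i$ dominates them.

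Assume from now on that Case 1 fails. Let $x<a+2\gamma+2\eta$ satisfy $|x-\kappa_i^\star|\ge2\tau$. The $i$th singleton term vanishes at $x$ if $x<\kappa_i^\star$. Otherwise, since $\partial_b\omega_b(x)=x/(2\sqrt b\,(x-b)^{3/2})$, its magnitude is
$$\Theta\big(e_i\,(x-\kappa_i^\star)^{-3/2}\big).\tag{7}$$

**Case 2: Some pair has $\underline\kappa_{ij}<a+2\gamma+\eta$ and $e_{ij}>\eta/4$.** Choose one with the smallest $p=\underline\kappa_{ij}$, and put $J=(p,p+\eta/4)$. Call the matrix in which this pair has rate $p$ the *owner*. By the owner's spread and (7), the singleton terms total $O(k\tau\eta^{-3/2})$ on $J$.

Suppose the interval of another active pair meets $J$. Its endpoint from the owner is at distance at least $\eta$ from $p$, so its length exceeds $\eta/4$. By the minimality of $p$, its left endpoint lies in $[p,p+\eta/4)$, and is therefore a rate of the other matrix. By spread, there is at most one such pair.

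The interval $J$ contains at most one breakpoint. So on a subinterval of length $\eta/8$, the pair terms sum to a fixed nonzero integer combination $g$ of at most four functions $\omega_b$. In the known-index model, any index $l$ with a nonzero coefficient has $|\Delta_l|=\Omega(1)$ there, with one sign.

In the unknown-index model, Fact F.2 gives a Taylor coefficient of $g$ at the left endpoint, of order at most three, with magnitude at least $\sigma=(\eta/K)^4$. Over the next stretch of length $y\le1$, the cubic Taylor polynomial reaches magnitude $\Omega(\sigma y^3)$. The remainder is $O(y^4)$ by (3).

Take $y=c\sigma$ for a small constant $c$. Since $g'=O(1)$, we get $|g|\ge\eta^{O(1)}$ on a subinterval of length $\eta^{O(1)}$. For large $A$, this dominates the singleton terms.

Assume now that Case 2 also fails. Then every interval $I_{ij}$ that begins below $a+2\gamma+\eta$ lies within $\eta/4$ of $\kappa_{ij}^\star$.

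**Case 3: $\mu=\mu_1>0$.** Choose $i$ attaining $\mu_1$, and consider $x\in[\kappa_i^\star+2\tau,\kappa_i^\star+3\tau]$. By spread, no pair term is present. Every other singleton that contributes has $\kappa_j^\star\le\kappa_i^\star-\eta$, and hence $e_j\le\mu$. By (7), $|\Delta_i|=\Omega(\mu\tau^{-3/2})$, while the other terms total $O(k\mu\eta^{-3/2})$. So both $\Delta_i$ and $\Delta$ have one sign and magnitude at least $\mu$.

**Case 4: $\mu_1=0$ and $\mu=\mu_2>0$.** Take $I=I_{ij}$ for a pair attaining $\mu_2$. All singleton terms vanish below $a+2\gamma$. By spread, the $\eta/4$-neighborhood of $I$ meets no other pair interval. On this neighborhood,
$$\Delta_i=\pm\omega_{\kappa_i}\mathbb 1_I\qquad\text{and}\qquad\Delta=\pm(\omega_{\kappa_i}+\omega_{\kappa_j})\mathbb 1_I.$$
Both have one sign, and their absolute integrals over $I$ are $\Omega(\mu)$. ∎

### F.3 Proof of Proposition 4.1

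Let $\Sigma=2I+\lambda A$, put $\kappa_\emptyset=0$, and define
$$F_S(t)=\Pr[Z_j\le t\text{ for all }j\notin S\mid Z_S=t\mathbf 1].$$
For small $\lambda$, we have $\mathbb E[Z_j\mid Z_S=\mathbf 1]<1$ for all $S$ and $j\notin S$. Identity (1) holds for sets of every size. So the standardized conditional threshold of $Z_j$ is $c_{S,j}t$, where $c_{S,j}=\sqrt{\kappa_{S\cup\{j\}}-\kappa_S}>0$.

Let $\phi$ be the standard normal density. For $S\ne[k]$, differentiating $F_S$ and using $F_S(-\infty)=0$ gives
$$F_S(t)=\sum_{j\notin S}\int_{-\infty}^tc_{S,j}\,\phi(c_{S,j}u)\,F_{S\cup\{j\}}(u)\,\mathrm du,\qquad F_{[k]}=1.$$
Thus the distribution function $F_\emptyset$ of $y_{\max}$ depends only on the multiset of rate sequences along the maximal chains $S_1\subset\dots\subset S_k=[k]$. Grouping the chains by $S_{k-1}$ shows that this multiset is determined by the deck and by $\kappa_{[k]}$.

Let $\bar A$ be the adjacency matrix of the complementary graph. The matrix determinant lemma gives
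$$\det\big((2-\lambda)I-\lambda\bar A\big)=\det(\Sigma-\lambda\mathbf 1\mathbf 1^\top)=(1-\lambda\kappa_{[k]})\det(2I+\lambda A).$$
Tutte [Tut79] proved that the deck of a graph on at least three vertices determines its characteristic polynomial. Applying this to the graph and to its complement shows that the deck also determines $\kappa_{[k]}$. ∎
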